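\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.25in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\el}{\mathsf{e}}
\newcommand{\pmat}{\mathrm{pm}}

\title{Bethe Approximation, Birthday Inequalities\\ and Baranyai's Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Baranyai's theorem says that if $k$ divides $n$, then the $k$-subsets of an $n$-set can be split into perfect matchings. The number of such factorizations has been studied since the 1970s. Asymptotically tight lower bounds have been available only for fixed $k$, and they are obtained by running a random process and then repairing its outcome.

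We determine this number asymptotically for all $k$ at once. Let $m=n/k\geq 3$, let $M=\binom{n-1}{k-1}$, and let $D$ be the number of perfect matchings containing a given $k$-set. We prove that there are at least $(D/e^{m-1})^M$ factorizations, with no error term. The bound is tight up to a factor $1+O(\log^2 n/n)$ per $k$-set for every $k\geq2$, and up to a factor $1+O(\log n/n)$ per matching for every $k\geq 4$.

The lower bound is a case of a birthday inequality: the sets in independent random matchings are at least as likely to be distinct as the same number of independent random $k$-sets. To prove it we expose the ground set one point at a time and apply, at every step, the theorem of Straszak and Vishnoi that the Bethe approximation of a real stable factor graph is a lower bound. The same inequality counts Hamilton decompositions of complete graphs.
\end{abstract}

\newpage

\section{Introduction}

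Many objects of design theory are decompositions of a complete structure into matchings. A Latin square decomposes a complete bipartite graph, and a round-robin schedule decomposes a complete graph. For the complete $k$-uniform hypergraph on $n$ points, Baranyai \cite{Baranyai} proved that a decomposition into perfect matchings exists whenever $k$ divides $n$. Such decompositions are called factorizations, or parallelisms, and the natural next problem is to count them. Cameron took up this problem for graphs in his 1976 monograph \cite{Cameron}, and Taranenko \cite{Taranenko} studied it for hypergraphs.

\smallskip
For Latin squares there is a classical solution. One adds a matching at a time. The number of choices is always a permanent, and the van der Waerden and Bregman inequalities estimate it from both sides \cite[Chapter 17]{vLW}. For complete graphs and hypergraphs the lower bound breaks down, since a partial factorization may have no extension at all. The known remedy is to build most of the factorization at random and to complete it by a separate argument \cite{Keevash,FJS}. This works when $k$ is fixed and $n$ is very large. Baranyai's theorem has no such restriction. When $k$ is, say, $\sqrt n$ or $n/3$, the asymptotic number of factorizations has to our knowledge remained open.

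\smallskip
A different body of work concerns the Bethe approximation, which estimates a partition function from local data. In general it can err in either direction. Straszak and Vishnoi \cite{SV} wrote the local constraints of a factor graph as polynomials, and proved that the estimate is a lower bound if the graph is bipartite and the polynomials are real stable. Their theorem requires every variable to occur in exactly two constraints. It therefore does not apply directly to factorizations, where the assignment of a $k$-set to a matching occurs in $k+1$ constraints.

\medskip
We show that it applies to each step of a gradual construction. If the ground set is exposed one point at a time, as in Baranyai's proof, then each step is a real stable factor graph. This factor graph depends on all earlier choices, and we have no control over its structure. However, after a suitable weighting its Bethe approximation is always at least $1$, so the $n$ bounds can be chained without loss. The outcome is an explicit lower bound for all $n$ and $k$. An entropy argument shows that it is asymptotically tight throughout the range.

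\section{Factorizations and Bethe Approximation}

\subsection{Factorizations}

Write $[n]=\{1,\dots,n\}$ and $(c)_a=c(c-1)\cdots(c-a+1)$. Logarithms are natural. A \emph{block} is a $k$-subset of $[n]$, and $N=\binom nk$ is the number of blocks. A \emph{matching} is a set of pairwise disjoint blocks, and it is \emph{perfect} if it covers $[n]$.

Suppose that $n=mk$. A \emph{factorization} is an unordered partition of the set of all blocks into perfect matchings, which we call its \emph{classes}. Let $F(n,k)$ be the number of factorizations. We use the notation
\[
M=\binom{n-1}{k-1}=\frac Nm,\qquad P=\frac{n!}{(k!)^m\,m!},\qquad D=\frac PM .
\]
Here $M$ is the number of classes in a factorization, $P$ is the number of perfect matchings, and $D$ is the number of perfect matchings containing a given block. If $k=1$ or $m\leq 2$, then $F(n,k)=1$.

We need two standard facts about factorials of positive integers:
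\begin{equation}\label{eq:stirling}
(x/e)^x\leq x!\leq e\sqrt x\,(x/e)^x,\qquad\text{and}\qquad x!\,e^x/x^x\ \text{ increases with } x .
\end{equation}

\subsection{Real Stability and Bethe Approximation}

A real polynomial is \emph{stable} if it does not vanish when all its variables have positive imaginary part. The following properties are standard; see \cite{Wagner,BBL}.
\begin{enumerate}
\item[(S1)] Nonzero affine polynomials with nonnegative coefficients are stable. So are the elementary symmetric polynomials $\el_r(x_1,\dots,x_c)$ for $0\leq r\leq c$.
\item[(S2)] A product of stable polynomials is stable.
\item[(S3)] A stable polynomial with nonnegative coefficients remains stable if a variable is set to $1$, or if its variables are replaced by nonzero linear forms with nonnegative coefficients.
\end{enumerate}
For a finite set $I$, we call a function $g:\{0,1\}^I\to\R_{\geq0}$ stable if its generating polynomial $h_g(x)=\sum_\sigma g(\sigma)\prod_i x_i^{\sigma_i}$ is stable. Stable probability distributions are also known as strongly Rayleigh \cite{BBL}.

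A \emph{normal factor graph} $G$ is a multigraph with edge set $I$ in which each vertex $a$ carries a function $g_a:\{0,1\}^{\partial a}\to\R_{\geq0}$ of its incident edges. Its partition function is
\[
Z(G)=\sum_{\sigma\in\{0,1\}^I}\prod_a g_a(\sigma_{\partial a}).
\]
A \emph{pseudo-marginal} consists of a vector $\beta\in[0,1]^I$ and, for every vertex $a$, a distribution $\alpha_a$ on $\{0,1\}^{\partial a}$ with mean $\beta_{\partial a}$. Its Bethe objective is
\[
\mathcal B(\alpha,\beta)=\sum_a\sum_{\tau}\alpha_a(\tau)\log\frac{g_a(\tau)}{\alpha_a(\tau)}-\sum_{i\in I}H(\beta_i),
\]
where $H$ is the binary entropy and terms with $\alpha_a(\tau)=0$ are omitted. The Bethe approximation of $Z(G)$ is the supremum of $\exp\mathcal B$ over all pseudo-marginals.

\begin{theorem}[Straszak and Vishnoi \cite{SV}]\label{thm:sv}
If $G$ is a bipartite normal factor graph and every $g_a$ is stable, then $Z(G)\geq\exp\mathcal B(\alpha,\beta)$ for every pseudo-marginal $(\alpha,\beta)$.
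\end{theorem}

\subsection{Related Work}

Baranyai's proof \cite{Baranyai} adds one point at a time and rounds a fractional flow at each step; see also Brouwer and Schrijver \cite{BS}. Hilton \cite{Hilton} constructed Hamilton decompositions by a related method, now called amalgamation. The order of exposure in this paper is taken from these proofs, and our pseudo-marginal $\beta$ is Baranyai's fractional flow.

For $k=2$, Cameron's construction \cite{Cameron} gives $((1+o(1))n/(4e^2))^{n^2/2}$ factorizations. The upper bound $((1+o(1))n/e^2)^{n^2/2}$ follows from the Kahn--Lov\'asz theorem \cite{AF}, and Linial and Luria \cite{LL} gave an entropy proof. Ferber, Jain and Sudakov \cite{FJS} proved a matching lower bound, with a loss of $1-n^{-c}$ per edge for a small constant $c>0$. Their result covers all regular graphs of degree somewhat above $n/2$. Glebov, Luria and Sudakov \cite{GLS} counted the Hamilton decompositions of such graphs up to a factor $1+o(1)$ per edge.

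For fixed $k\geq3$, Taranenko \cite{Taranenko} obtained upper bounds on $F(n,k)$ from multidimensional permanents. Luria \cite{Luria} proved a general upper bound on the number of perfect matchings in regular hypergraphs with bounded edge size and small codegrees. For fixed $m\geq3$ it gives $F(n,k)\leq((1+o(1))D/e^{m-1})^M$. Keevash's theory of designs \cite{Keevash} covers Baranyai-type decompositions with fixed $k$, and it yields approximate counts up to a factor $1+o(1)$ per block. We know of no earlier lower bound of comparable accuracy that is uniform in $k$.

Theorem~\ref{thm:sv} builds on work of Gurvits \cite{Gurvits}, and its case of two vertices is an inequality of Anari and Oveis Gharan \cite{AO}. Csikv\'ari and Schweitzer \cite{CS} survey applications of this method to matchings and orientations. Recent papers \cite{Anari,DJ} study how much the Bethe approximation loses on a single permanent. Our concern is instead to compose many such bounds along an adaptive process.

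\section{Our Contribution}

\subsection{A Birthday Inequality}

If $s$ blocks are chosen independently and uniformly, they are distinct with probability $(N)_s/N^s$. Our first result gives a condition under which dependence among the blocks can only raise this probability. We borrow the name for such a statement from Perkins \cite{Perkins}.

\begin{definition}
A \emph{block system} is a random tuple $B=(B_i)_{i\in I}$ of blocks, indexed by a fixed finite set $I$. For $j\leq n$, its \emph{trace} on $[j]$ and the \emph{link} of the point $j$ are
\[
T_j=(B_i\cap[j])_{i\in I},\qquad X_j=(\mathbf 1[j\in B_i])_{i\in I}.
\]
The system is \emph{exchangeable} if its law is invariant under all permutations of $[n]$. It has \emph{stable links} if, for every $0\leq j<n$ and every value of $T_j$ of positive probability, the conditional law of $X_{j+1}$ is stable.
\end{definition}

\begin{theorem}[\textbf{Birthday Inequality}]\label{thm:birthday}
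Let $B$ be an exchangeable block system with stable links, and let $s=|I|$. Then
\[
\Pr[\text{the blocks }B_i\text{ are pairwise distinct}]\ \geq\ \frac{(N)_s}{N^s}.
\]
\end{theorem}

\begin{corollary}\label{cor:matchings}
Let $Q_1,\dots,Q_r$ be independent, where $Q_l$ is a uniformly random matching with $s_l\leq n/k$ blocks, and put $s=\sum_l s_l$. With probability at least $(N)_s/N^s$, no block lies in two of these matchings.
\end{corollary}

Both statements are proved in Section~\ref{sec:birthday}. The bound is positive whenever $s\leq N$, so the corollary contains Baranyai's theorem. It does not require $k$ to divide $n$. A second example, with quadratic links, is given in Appendix~\ref{sec:hamilton}.

\subsection{The Number of Factorizations}

\begin{theorem}[\textbf{Counting Factorizations}]\label{thm:count}
Let $n=mk$ with $k\geq2$ and $m\geq3$. Define $\eps=\eps(n,k)$ by
\[
F(n,k)=\left(e^{\eps}\cdot\frac{D}{e^{m-1}}\right)^{M}.
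\]
Then
\begin{equation}\label{eq:eps}
0\ \leq\ \eps\ \leq\ 37\,k^2m^3\log(em)\cdot\min\left\{\frac34,\frac em\right\}^{k}.
\end{equation}
If $k=2$, then also $\eps\leq2(1+\log n)^2$. In particular, with absolute implied constants,
\begin{equation}\label{eq:cases}
\eps=\begin{cases}O(\log^2n)&\text{if }k=2,\\ O(\log n)&\text{if }k=3,\\ O(\log n/n)&\text{if }4\leq k\leq n/3.\end{cases}
\end{equation}
\end{theorem}

The proof is in Section~\ref{sec:count}. The error per block is $\eps/m$, which is $O(\log^2n/n)$ in all three cases. This is the accuracy that the permanent inequalities give for Latin squares. For fixed $k$, Stirling's formula turns the theorem into
\[
F(n,k)=\left(\Bigl(1+O\Bigl(\frac{\log^2n}{n}\Bigr)\Bigr)\frac{1}{e^k}\binom{n-1}{k-1}\right)^{\binom nk},
\]
which already for $k=2$ improves the error term of \cite{FJS} on complete graphs. For $k\geq4$ the theorem is more precise, since the error per class tends to zero. That error is $O(n^{3-k}\log n)$ when $k$ is fixed, and it is exponentially small in $n$ when $m$ is fixed.

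\begin{remark}[Isomorphism Classes]
The number of non-isomorphic factorizations lies between $F(n,k)/n!$ and $F(n,k)$. The quantity $(\log n!)/M$ is $O(\log n)$ for $k=2$ and $O(\log n/n)$ for $3\leq k\leq n/3$. Hence \eqref{eq:cases} also holds for the number of isomorphism classes.
\end{remark}

\subsection{Discussion}

Exchangeability alone does not give Theorem~\ref{thm:birthday}. Two independent random triangles on four points have $s=N=6$ edges in total, and they always share an edge. The link of a point in a triangle has size $0$ or $2$, and its law is not stable. For the same reason the method says nothing about Steiner triple systems. It also relies on the symmetry of the complete hypergraph, so it does not recover the results of \cite{FJS,GLS} for other host graphs.

For $k=2$ and $k=3$ we determine $F(n,k)$ up to a factor $1+o(1)$ per block, but not per class. Finding the exact order of $\eps(n,k)$ is a natural next question.

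\section{Birthday Inequality via Bethe Approximation}\label{sec:birthday}

\subsection{The Potential}

For $S\subseteq[j]$, let $c_j(S)=\binom{n-j}{k-|S|}$ be the number of blocks whose intersection with $[j]$ is $S$. Consider a tuple $T=(S_i)_{i\in I}$ of subsets of $[j]$ with $c_j(S_i)\geq1$ for all $i$. Let $a(S)$ be the number of indices $i$ with $S_i=S$, and define
\[
\Phi_j(T)=\prod_{S:\,a(S)\geq1}\frac{(c_j(S))_{a(S)}}{c_j(S)^{a(S)}}.
\]
This quantity has a simple meaning. Let $B'_i$ be a uniformly random block with $B'_i\cap[j]=S_i$, chosen independently for each $i$. We call $B'$ the \emph{independent completion} of $T$. Blocks with different traces are automatically different, so $\Phi_j(T)$ is the probability that the blocks $B_i'$ are pairwise distinct.

\begin{lemma}\label{lem:step}
If $B$ is exchangeable and has stable links, then for every $0\leq j<n$,
\[
\E[\Phi_{j+1}(T_{j+1})\mid T_j]\ \geq\ \Phi_j(T_j).
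\]
\end{lemma}

We prove the lemma in Section~\ref{ssec:step}, and first deduce the two results from it.

\begin{proof}[Proof of Theorem~\ref{thm:birthday}]
At time $0$ all traces are empty, so $\Phi_0(T_0)=(N)_s/N^s$. At time $n$ we have $T_n=B$ and $c_n(B_i)=1$, so $\Phi_n(T_n)$ is the indicator that the blocks are distinct. Lemma~\ref{lem:step} gives $\E\,\Phi_n(T_n)\geq\Phi_0(T_0)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:matchings}]
List the blocks of $Q_l$ in a uniformly random order. This is an exchangeable block system. A point lies in at most one of its blocks, so every conditional law of a link has an affine generating polynomial. It is stable by (S1).

Now concatenate the $r$ systems. The result is exchangeable. Given its trace on $[j]$, the $r$ systems are still independent, and each is conditioned only on its own trace. The generating polynomial of the next link is therefore a product of stable polynomials, and (S2) applies. Theorem~\ref{thm:birthday} finishes the proof.
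\end{proof}

\subsection{Two Facts about Stable Distributions}

The first fact is Theorem~\ref{thm:sv}, rewritten as a correlation inequality.

\begin{lemma}\label{lem:corr}
Let $\mu$ and $\nu$ be stable distributions on $\{0,1\}^I$ with the same mean $\beta$, and let $\pi$ be the product distribution with mean $\beta$. Then $\mu$ and $\nu$ vanish outside the support of $\pi$, and
\[
\sum_{\sigma:\,\pi(\sigma)>0}\frac{\mu(\sigma)\,\nu(\sigma)}{\pi(\sigma)}\ \geq\ 1 .
\]
\end{lemma}

\begin{proof}
If $\beta_i\in\{0,1\}$, then coordinate $i$ equals $\beta_i$ almost surely under all three distributions. This proves the claim about supports. Deleting such coordinates leaves the sum unchanged, and it preserves stability by (S3). If no coordinate remains, the sum is $1$. So assume that $I$ is nonempty and $\beta\in(0,1)^I$.

Let $G$ have two vertices joined by parallel edges indexed by $I$, with $g_1=\mu$ and $g_2=\nu/\pi$. The sum in the lemma is $Z(G)$. We have
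\[
h_{g_2}(x)=\prod_{i\in I}\frac1{1-\beta_i}\cdot h_\nu\left(\Bigl(\frac{1-\beta_i}{\beta_i}\,x_i\Bigr)_{i\in I}\right),
\]
so $g_2$ is stable by (S3). The distributions $\alpha_1=\mu$ and $\alpha_2=\nu$ form a pseudo-marginal together with $\beta$. Since $\nu$ has mean $\beta$, the objective is
\[
\mathcal B(\alpha,\beta)=0+\sum_\sigma\nu(\sigma)\log\frac1{\pi(\sigma)}-\sum_{i\in I}H(\beta_i)=0 .
\]
Theorem~\ref{thm:sv} gives $Z(G)\geq1$.
\end{proof}

The second fact is well known.

\begin{lemma}\label{lem:urn}
An urn contains $c$ items, of which $c'$ are marked. Draw $a\leq c$ items in order, uniformly and without replacement, and record which draws are marked. The resulting distribution on $\{0,1\}^a$ is stable, and every coordinate has mean $c'/c$.
\end{lemma}

\begin{proof}
Continue until the urn is empty. The positions of the marked items form a uniformly random $c'$-subset of $[c]$. Hence the generating polynomial of the first $a$ draws is $\el_{c'}(x_1,\dots,x_a,1,\dots,1)/\binom c{c'}$, which is stable by (S1) and (S3). Each single draw is uniform, which gives the mean.
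\end{proof}

\subsection{Proof of Lemma~\ref{lem:step}}\label{ssec:step}

\begin{proof}
Fix a value $T=(S_i)_{i\in I}$ of $T_j$ that has positive probability. We may assume that $\Phi_j(T)>0$. Put
\[
\beta_i=\frac{k-|S_i|}{n-j}.
\]
This is the fraction of the blocks with trace $S_i$ that contain $j+1$. For $\sigma\in\{0,1\}^I$, let $T^\sigma$ be obtained from $T$ by adding $j+1$ to each $S_i$ with $\sigma_i=1$. Let $B'$ be the independent completion of $T$, let $X'$ be the link of $j+1$ in $B'$, and let $\mathcal D$ be the event that the blocks of $B'$ are distinct. We compare three distributions on $\{0,1\}^I$.

\smallskip
\emph{The law $\pi$ of $X'$.} This is the product distribution with mean $\beta$.

\smallskip
\emph{The law $\mu$ of $X_{j+1}$ given $T_j=T$.} It is stable by assumption. A permutation that fixes $[j]$ pointwise preserves both the law of $B$ and the event $T_j=T$. Given this event, the $n-j$ points outside $[j]$ are therefore equally likely to lie in $B_i$. Exactly $k-|S_i|$ of them do, so $\mu$ has mean $\beta$.

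\smallskip
\emph{The law $\nu$ of $X'$ given $\mathcal D$.} Group the indices according to the value of $S_i$. Given $\mathcal D$, the groups are independent. The blocks in the group of $S$ are drawn without replacement from the $c_j(S)$ blocks with trace $S$. Mark those that contain $j+1$. By Lemma~\ref{lem:urn} and (S2), $\nu$ is stable and has mean $\beta$.

\smallskip
Suppose that $\pi(\sigma)>0$. Conditioned on $X'=\sigma$, the tuple $B'$ is the independent completion of $T^\sigma$. Bayes' rule gives
\[
\frac{\nu(\sigma)}{\pi(\sigma)}=\frac{\Pr[\mathcal D\mid X'=\sigma]}{\Pr[\mathcal D]}=\frac{\Phi_{j+1}(T^\sigma)}{\Phi_j(T)} .
\]
By Lemma~\ref{lem:corr}, with both sums taken over the support of $\pi$,
\[
\E[\Phi_{j+1}(T_{j+1})\mid T_j=T]=\sum_\sigma\mu(\sigma)\Phi_{j+1}(T^\sigma)=\Phi_j(T)\sum_\sigma\frac{\mu(\sigma)\nu(\sigma)}{\pi(\sigma)}\geq\Phi_j(T).\qedhere
\]
\end{proof}

\section{Proof of the Counting Theorem}\label{sec:count}

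Throughout this section $n=mk$, with $k\geq2$ and $m\geq3$.

\subsection{The Two Bounds}

Put
\[
\Lambda=P^{1/m},\qquad \xi=\frac{mM}{\Lambda}.
\]
A perfect matching can be built by repeatedly choosing the block that covers the smallest uncovered point. This gives
\begin{equation}\label{eq:P}
P=\prod_{l=1}^m\binom{lk-1}{k-1}.
\end{equation}
The factors increase with $l$, and the last one is $M$. Hence $\Lambda\leq M$ and $\xi\geq m$. The theorem follows from the next two lemmas.

\begin{lemma}[Lower Bound]\label{lem:lower}
We have $\displaystyle F(n,k)\geq\frac{P^M}{M!}\cdot\frac{N!}{N^N}\geq\Bigl(\frac D{e^{m-1}}\Bigr)^M$.
\end{lemma}

\begin{proof}
Choose $M$ independent uniformly random perfect matchings. They have $N$ blocks in total. These blocks are distinct exactly when the matchings list the classes of a factorization, which has probability $M!\,F(n,k)/P^M$. Corollary~\ref{cor:matchings} with $s=N$ gives the first inequality. Since $N\geq M$, \eqref{eq:stirling} gives $N!/N^N\geq e^{M-N}M!/M^M$. The second inequality follows from $P=DM$ and $N=mM$.
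\end{proof}

\begin{lemma}[Upper Bound]\label{lem:upper}
We have $\eps M\leq\xi^2(3+2\log M)$. If $k=2$, then also $\eps M\leq2m(1+\log n)^2$.
\end{lemma}

Lemma~\ref{lem:upper} is proved in Section~\ref{ssec:upper}.

\begin{proof}[Proof of Theorem~\ref{thm:count}]
Lemma~\ref{lem:lower} says that $\eps\geq0$. The bound for $k=2$ follows from Lemma~\ref{lem:upper}, because $m\leq M$. For the general bound, set
\[
\theta=\frac1m\Bigl(1+\frac1{m-1}\Bigr)^{m-1}.
\]
Then $\theta\leq e/m$. Also $\theta\leq3/4$, since $\theta=3/4$ for $m=3$ and $e/m<3/4$ for $m\geq4$.

The binomial probability $\binom{mk}k m^{-k}(1-1/m)^{(m-1)k}$ is at most $1$. Hence
\[
M\leq\frac{(m^2\theta)^k}m,\qquad\text{and so}\qquad 3+2\log M\leq5k\log(em).
\]
By \eqref{eq:stirling} and $m!\leq m^m$,
\[
\Lambda=\frac{(n!)^{1/m}}{k!\,(m!)^{1/m}}\geq\frac{(mk/e)^k}{e\sqrt k\,(k/e)^k\,m}=\frac{m^{k-1}}{e\sqrt k}.
\]
It follows that $\xi^2/M=m^2M/\Lambda^2\leq e^2k\,m^3\theta^k$. Lemma~\ref{lem:upper} now gives $\eps\leq5e^2k^2m^3\theta^k\log(em)$. This proves \eqref{eq:eps}, as $5e^2<37$.

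For $k=3$ we have $m^3\theta^3\leq e^3$, so $\eps=O(\log n)$. For $k\geq4$,
\[
m^3\theta^k\leq m^3\Bigl(\frac em\Bigr)^4\Bigl(\frac34\Bigr)^{k-4}=\frac{e^4k}{n}\Bigl(\frac34\Bigr)^{k-4}.
\]
Since $k^3(3/4)^k$ is bounded and $em\leq n$, we get $\eps=O(\log n/n)$ uniformly in $k$.
\end{proof}

\subsection{Matchings in a Union of Random Classes}

For a set $U$ of blocks, let $\pmat(U)$ be the number of perfect matchings contained in $U$. If $U$ contained each block independently with probability $t$, the mean of $\pmat(U)$ would be $Pt^m$. The next lemma shows that sampling whole classes does not increase this mean by much, whatever the factorization.

\begin{lemma}\label{lem:union}
Fix a factorization and an integer $j$ with $\xi\leq j\leq M$, and put $t=j/M$. Let $U$ be the union of a uniformly random set of $j$ classes. Then
\[
\E\,\pmat(U)\leq P\,t^m\exp(\xi^2/j).
\]
\end{lemma}

\begin{proof}
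Let $C_1,\dots,C_M$ be the classes, and let $Q$ be a uniformly random perfect matching. We first claim that every set $A$ of blocks satisfies
\begin{equation}\label{eq:spread}
\Pr[A\subseteq Q]\leq\Lambda^{-|A|}.
\end{equation}
The probability is zero unless $A$ is a matching. In that case it is the reciprocal of the product of the $|A|$ largest factors in \eqref{eq:P}. The geometric mean of these factors is at least $\Lambda$, which proves the claim.

If a perfect matching meets exactly $c$ classes, it lies in $U$ with probability $(j)_c/(M)_c\leq t^c$. Writing $c(Q)$ for the number of classes that $Q$ meets, we obtain
\[
\E\,\pmat(U)\leq P\,t^m\cdot\E\,t^{\,c(Q)-m}.
\]
Since $\sum_l|Q\cap C_l|=m$,
\[
t^{\,c(Q)-m}=\prod_{l:\,|Q\cap C_l|\geq2}t^{1-|Q\cap C_l|}\leq\prod_{l=1}^M\Biggl(1+\sum_{A\subseteq C_l,\ |A|\geq2}t^{1-|A|}\,\mathbf 1[A\subseteq Q]\Biggr).
\]
Expand the last product. Different classes share no block, so \eqref{eq:spread} applies to the disjoint union of the sets $A$ in each term. With $z=m/(t\Lambda)=\xi/j\leq1$, this gives
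\[
\E\,t^{\,c(Q)-m}\leq\Biggl(1+t\sum_{a\geq2}\binom ma(t\Lambda)^{-a}\Biggr)^M\leq\exp\Biggl(j\sum_{a\geq2}\frac{z^a}{a!}\Biggr)\leq\exp(jz^2).
\]
Finally, $jz^2=\xi^2/j$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:upper}}\label{ssec:upper}

We reveal the classes in a random order, following the entropy method of Radhakrishnan \cite{Radhakrishnan} as developed in \cite{LL,Luria}.

\begin{proof}
Choose a uniformly random factorization, and list its classes in a uniformly random order $C_1,\dots,C_M$. This sequence is uniform on a set of size $M!\,F(n,k)$. Let $U_j=C_1\cup\dots\cup C_j$, and define
\[
\delta_j=\E\log\pmat(U_j)-\log\bigl(P\,(j/M)^m\bigr).
\]
The classes $C_{j+1},\dots,C_M$ determine $U_j$, and $C_j$ is a perfect matching contained in $U_j$. So the entropy of $C_j$ given $C_{j+1},\dots,C_M$ is at most $\E\log\pmat(U_j)$. By the chain rule,
\[
\log\bigl(M!\,F(n,k)\bigr)\leq M\log P+m\log\frac{M!}{M^M}+\sum_{j=1}^M\delta_j .
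\]
Since $P=DM$, this says that $\log F(n,k)\leq M\log D+(m-1)\log(M!/M^M)+\sum_j\delta_j$. By \eqref{eq:stirling} we have $\log(M!/M^M)\leq1+\log M-M$. Therefore
\begin{equation}\label{eq:sumdelta}
\eps M\leq m(1+\log M)+\sum_{j=1}^M\delta_j .
\end{equation}

\emph{Terms with $j\geq\xi$.} Given the factorization, $\{C_1,\dots,C_j\}$ is a uniformly random set of $j$ classes. Jensen's inequality and Lemma~\ref{lem:union} give $\delta_j\leq\xi^2/j$. These terms contribute at most $\xi^2(1+\log M)$.

\emph{Terms with $j<\xi$.} Every point lies in exactly $j$ blocks of $U_j$. Covering the smallest uncovered point $m$ times shows that $\pmat(U_j)\leq j^m$. Hence $\delta_j\leq m\log(M/\Lambda)\leq\xi$, and these terms contribute at most $\xi^2$.

Since $m\leq\xi^2$, inequality \eqref{eq:sumdelta} gives the first claim.

Now let $k=2$, so that $M=n-1$. The Kahn--Lov\'asz theorem \cite{AF} states that a simple graph with positive degrees $d_v$ has at most $\prod_v(d_v!)^{1/(2d_v)}$ perfect matchings. Together with \eqref{eq:stirling}, it gives
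\[
\pmat(U_j)\leq(j!)^{m/j}\leq(j/e)^m(ej)^{m/j}.
\]
The monotonicity in \eqref{eq:stirling}, applied to $m$ and $2m$, gives $P=(2m)!/(2^mm!)\geq(n/e)^m$. Thus $P(j/M)^m\geq(j/e)^m$, and so $\delta_j\leq m(1+\log j)/j$. Summing over $j$ gives $\sum_j\delta_j\leq m(1+\log n)^2$. The second claim follows from \eqref{eq:sumdelta}.
\end{proof}

\appendix

\section{Example (Hamilton Decompositions)}\label{sec:hamilton}

Let $k=2$ and $n=2h+1\geq3$, so that $N=nh$. Let $\mathrm{HD}(n)$ be the number of unordered partitions of the edges of $K_n$ into Hamilton cycles. For complete graphs, the following makes the estimate of \cite{GLS} explicit and sharpens its error term.

\begin{theorem}\label{thm:hamilton}
We have
\[
\mathrm{HD}(n)\geq\frac1{h!}\left(\frac{(n-1)!}2\right)^h\frac{N!}{N^N}
\qquad\text{and}\qquad
\mathrm{HD}(n)=\left(\Bigl(1+O\Bigl(\frac{\log^2n}n\Bigr)\Bigr)\frac n{e^2}\right)^{N}.
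\]
\end{theorem}

\begin{lemma}\label{lem:cycle}
The edges of a uniformly random Hamilton cycle of $K_n$, listed in a uniformly random order, form an exchangeable block system with stable links.
\end{lemma}

\begin{proof}
Exchangeability is clear. Fix $j<n$ and a trace $T=(S_i)$ of positive probability, and put $r=n-j$. If $r=1$, then $T$ determines the last link. Its generating polynomial is a monomial, which is stable. So let $r\geq2$.

Give the $i$th edge $2-|S_i|$ distinguishable \emph{loose ends}. Cutting the cycle at the $r$ points outside $[j]$ leaves $r$ paths, each with two loose ends. The trace $T$ determines these paths, since two edges are consecutive on a path exactly when their traces intersect.

A \emph{closing} is an assignment of the loose ends to the points outside $[j]$, two ends to each point, that joins the paths into a single cycle. Since $r\geq2$, the two ends at any point come from different paths. Every closing gives a Hamilton cycle with listed edges and trace $T$. Every such cycle arises from exactly $2^u$ closings, where $u$ is the number of indices with $S_i=\emptyset$. The conditional law of the system is therefore induced by a uniformly random closing.

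Consider the group of permutations of the loose ends that preserve their grouping into paths. It acts on the closings, and it is transitive on pairs of ends from different paths. Hence the pair assigned to $j+1$ is uniform among such pairs. If the ends of the $l$th path belong to the edges $i$ and $i'$, possibly equal, put $y_l=x_i+x_{i'}$. The generating polynomial of the link of $j+1$ is then
\[
\frac{\el_2(y_1,\dots,y_r)}{4\binom r2},
\]
which is stable by (S1) and (S3).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hamilton}]
Concatenate $h$ independent copies of the system in Lemma~\ref{lem:cycle}. As in the proof of Corollary~\ref{cor:matchings}, the result is exchangeable and has stable links. By Theorem~\ref{thm:birthday}, the $h$ cycles are edge-disjoint with probability at least $N!/N^N$. There are $(n-1)!/2$ Hamilton cycles, so this is the first claim. By \eqref{eq:stirling}, it implies
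\[
\log\mathrm{HD}(n)\geq N(\log n-2)-O(n\log n).
\]

For the upper bound, choose the cycles one at a time. The unused edges always form a $d$-regular graph, with $d=2h,2h-2,\dots,2$. Such a graph has at most as many Hamilton cycles as the permanent of its adjacency matrix. By Bregman's theorem \cite{Bregman}, this permanent is at most $(d!)^{n/d}\leq(d/e)^n(ed)^{n/d}$. Hence
\[
\log\mathrm{HD}(n)\leq n\sum_{l=1}^h\left(\log(2l)-1+\frac{1+\log(2l)}{2l}\right)=N(\log n-2)+O(n\log^2n).\qedhere
\]
\end{proof}

\end{document}
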